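# On Linear Identifiability of Every Layer of a Transformer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictions of a softmax model determine its last-layer representation up to a linear map, whatever network computes that representation. The hidden layers of a general network have no such guarantee, because one layer can apply a nonlinear change of coordinates that the next one undoes. In this paper, we show that attention removes this freedom. We study causal multi-head transformers over a finite vocabulary in *function* space: queries, keys and values are arbitrary analytic functions, and feed-forward branches are arbitrary bounded analytic functions. Suppose that one model satisfies an explicit diversity condition, and that a second model, no larger than the first, has the same next-token distributions. We prove that the two have the same depth, width and attention patterns. Moreover, a single invertible matrix aligns their residual streams, up to constant offsets, before and after every attention layer and on every input. The condition holds for almost all weights of a pre-normalized rotary decoder, and between two such decoders the matrix is orthogonal. The proof separates the layers using the derived series of a free Lie algebra.

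## 1 Introduction

Much of what we know about language models comes from their hidden layers. We fit linear probes to them, transfer them between models by linear maps, and assign roles to their attention heads. These practices presume that the linear structure of a hidden layer reflects what the model computes, and is not an accident of one implementation.

For the last layer, Roeder, Metz and Kingma [1] justified this presumption. Under a diversity condition, two softmax models with equal predictions have linearly related final representations. Their theorem holds in function space, so the two networks may be built in entirely different ways. Their experiments on GPT-2 also examine three earlier layers, whose identifiability they leave open.

There is a clear obstacle. Any composition $F_2\circ F_1$ equals $(F_2\circ\eta^{-1})\circ(\eta\circ F_1)$ for every invertible $\eta$. Later work avoids this obstacle by restricting the layers, either to near-isometries [7] or to a fixed parametric form [8–13]. We show that a transformer needs neither restriction. Attention adds averages of vectors to the residual stream, and only affine changes of coordinates respect this operation. The difficulty is to extract this fact from the output alone, given discrete inputs and unknown nonlinear maps between the layers.

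Our contributions are as follows.

- Section 2 defines a family of transformers whose token-wise maps range over infinite-dimensional function spaces.
- Section 3 proves that next-token distributions identify the residual stream at every attention layer, up to one linear map and constant offsets. Only one of the two models needs to satisfy the diversity condition.
- Section 4 shows that the condition holds for almost all weights of a standard decoder.
- Section 5 derives a version for bounded contexts and approximately equal predictions.

## 2 Model Family

### 2.1 Data Model

The vocabulary $\mathcal V$ is a finite set. An input is a nonempty string $x=x_1\cdots x_n$ over $\mathcal V$, and the target is the next token $y\in\mathcal V$. The data distribution $p_{\mathcal D}$ gives every string positive probability. Thus $p_{\theta'}=p_\theta$ means that two models make the same prediction on every string. We never evaluate a model on continuous inputs or observe its internal states.

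### 2.2 Canonical Transformer Form

A *transformer* $\theta$ of width $d$ and depth $L$ has a set $\mathcal H_\ell$ of $H$ heads in each layer $\ell$. It consists of:

- an embedding $e:\mathcal V\to\mathbb R^d$, an unembedding $g:\mathcal V\to\mathbb R^d$ and a bias $g_0:\mathcal V\to\mathbb R$;
- for each head $a$, real-analytic maps $q_a,k_a:\mathbb R^d\to\mathbb R^{r_a}$ and $v_a:\mathbb R^d\to\mathbb R^d$, with $r_a\le d$, and an orthogonal $r_a\times r_a$ matrix $R_a$;
- for each layer, a real-analytic map $\varphi_\ell:\mathbb R^d\to\mathbb R^d$ such that $\varphi_\ell-\mathrm{id}$ is bounded;
- a real-analytic final map $\nu:\mathbb R^d\to\mathbb R^d$.

The score of head $a$ at lag $t$ is $s_a(h,\tilde h,t)=q_a(h)^\top R_a^t\,k_a(\tilde h)$. This covers rotary position embeddings and, with $R_a=I$, models without position embeddings. Starting from $h^0_i=e(x_i)$, the model computes

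$$
z_i^\ell=h_i^{\ell-1}+\sum_{a\in\mathcal H_\ell}\sum_{j\le i}\alpha^a_{ij}\,v_a(h_j^{\ell-1}),\qquad h_i^\ell=\varphi_\ell(z_i^\ell), \tag{1}
$$

where $\alpha^a_{ij}$ is the softmax over $j\le i$ of $s_a(h_i^{\ell-1},h_j^{\ell-1},i-j)$. Its prediction has the canonical form of [1]:

$$
p_\theta(y\mid x)\propto\exp\big(f(x)^\top g(y)+g_0(y)\big),\qquad f(x)=\nu(h^L_n). \tag{2}
$$

Boundedness of $\varphi_\ell-\mathrm{id}$ is automatic when the feed-forward branch begins with a normalization. Primes denote the corresponding objects of a second model $\theta'$.

## 3 Model Identifiability

### 3.1 Extending Identifiability to Hidden Layers

We can apply an invertible matrix to the whole residual stream and conjugate all maps accordingly. We can also shift the stream by constants and renumber heads. The following equivalence relation allows exactly these changes to the hidden states.

**Definition 1.** We write $\theta'\sim\theta$ if $(d',L',H')=(d,L,H)$ and the following holds after renumbering the heads within each layer. There are invertible affine maps $\chi_0,\psi_1,\chi_1,\dots,\chi_{L-1},\psi_L$, all with the same linear part $A$, such that on every string

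$$
h_i'^{\,\ell-1}=\chi_{\ell-1}(h_i^{\ell-1}),\qquad z_i'^{\,\ell}=\psi_\ell(z_i^\ell),\qquad \alpha'^{\,a}_{ij}=\alpha^a_{ij}
$$

for all positions $j\le i$, all layers $1\le\ell\le L$ and all heads $a$.

### 3.2 Identifiability Analysis

Our diversity condition concerns the response of a model to one substitution in a long run of a filler token $c\in\mathcal V$. As $N\to\infty$, the states of the last token of $c^Nb$ converge to

$$
\bar h^0_b=e(b),\qquad \bar z^\ell_b=\bar h_b^{\ell-1}+\sum_{a\in\mathcal H_\ell}\bar v_a(c),\qquad \bar h_b^\ell=\varphi_\ell(\bar z_b^\ell),
$$

where $\bar v_a(y)=v_a(\bar h_y^{\ell-1})$. For $a\in\mathcal H_\ell$, put

$$
\bar Z_a(h)=\lim_{N\to\infty}\frac1N\sum_{t=1}^N e^{s_a(h,\bar h_c^{\ell-1},t)},\qquad w_a(h,\tilde h,t)=\frac{e^{s_a(h,\tilde h,t)}}{\bar Z_a(h)}.
$$

The powers of $R_a$ equidistribute in the compact group that they generate. Hence $\bar Z_a$ is an integral over that group, and it is positive and analytic.

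A *probe* is a pair $\beta=(b,t)$ with $b\in\mathcal V$ and $t\in\{0,\dots,2d\}$. We identify a token $y$ with the probe $(y,0)$. Let $U=\{u\in\mathbb R^{\mathcal V}:\sum_yu_y=0\}$. Write $\bar w_a(\beta,y)=w_a(\bar h_b^{\ell-1},\bar h_y^{\ell-1},t)$, and define linear maps on $U$ by

$$
\sigma_{a,\beta}(u)=\sum_yu_y\bar w_a(\beta,y),\qquad n_{a,\beta}(u)=\sum_yu_y\bar w_a(\beta,y)\big(\bar v_a(y)-\bar v_a(c)\big),
$$

$$
J^0_\beta=0,\qquad J^\ell_\beta=D\varphi_\ell(\bar z_b^\ell)\Big(J_\beta^{\ell-1}+\sum_{a\in\mathcal H_\ell}n_{a,\beta}\Big).
$$

The map $J^\ell_\beta$ is the first-order response of layer $\ell$. The joint response of a query and a key is the bilinear form

$$
\Gamma_{a,\beta,y}(u,u')=\big(Dq_a(\bar h_b^{\ell-1})J_\beta^{\ell-1}u\big)^\top R_a^t\,\big(Dk_a(\bar h_y^{\ell-1})J_y^{\ell-1}u'\big).
$$

Finally, let $W_a$ be the span of the differences $v_a(h)-v_a(\tilde h)$. In the first layer, $h$ and $\tilde h$ range over the embeddings only.

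We call $\theta$ *diverse* if $L\ge2$ and the following hold for some filler token $c$.

- **(D1) Invertibility.** The vectors $g(y)-g(c)$ span $\mathbb R^d$. The map $\nu$ is injective and has invertible Jacobian everywhere. Every $D\varphi_\ell(\bar z_b^\ell)$ is invertible.
- **(D2) Values.** In each layer, the spaces $W_a$ are nonzero and pairwise distinct, and their sum is $\mathbb R^d$.
- **(D3) Scores.** For each $\ell\ge2$ and each probe $\beta$, the forms $\Gamma_{a,\beta,y}$, $(a,y)\in\mathcal H_\ell\times\mathcal V$, are pairwise distinct and have rank $r_a\ge3$.
- **(D4) First layer.** For each $\beta$, the map $(\sigma_{a,\beta},n_{a,\beta})_{a\in\mathcal H_1}$ sends $U$ onto $\prod_a(\mathbb R\times W_a)$. For each $a\in\mathcal H_1$, there are tokens $y,y'$ with $\bar v_a(y),\bar v_a(y')\ne\bar v_a(c)$ such that $\bar w_a(\cdot,y)$ and $\bar w_a(\cdot,y')$ are not proportional.

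**Theorem 1.** *Let $\theta$ be diverse. Let $\theta'$ be any transformer with $d'\le d$, $L'\le L$ and $H'\le H$, or a diverse transformer of any size. Then*

$$
p_{\theta'}=p_\theta\quad\Longrightarrow\quad\theta'\sim\theta .
$$

*The token-wise maps correspond as well. For $\ell<L$ we have $\varphi'_\ell\circ\psi_\ell=\chi_\ell\circ\varphi_\ell$. For $a\in\mathcal H_\ell$ and $\chi=\chi_{\ell-1}$,*

$$
v'_a\circ\chi-Av_a\ \text{ is constant},\qquad s_a'(\chi h,\chi\tilde h,t)-s_a(h,\tilde h,t)\ \text{ depends only on } h. \tag{3}
$$

*Statement (3) holds on all of $\mathbb R^d$ if $\ell\ge2$, and on the embeddings if $\ell=1$.*

The proof records the responses to any number of substitutions in one formal series. We set up this calculus and state four lemmas, which are proved in Appendices A and B.

**Series and kernels.** Let $T$ be the tensor algebra of $U$. It is spanned by words $\omega=u_1\cdots u_m$, including the empty word $\emptyset$. Let $\mathcal R$ be the space of linear forms on $T$, called *series*, with the shuffle product

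$$
(FG)(\omega)=\sum_{I\subseteq\{1,\dots,m\}}F(\omega_I)\,G(\omega_{I^c}).
$$

Here $\omega_I$ is the subword indexed by $I$. Let $\mathcal S$ be the space of bilinear forms on $T$, called *kernels*, with this product in each argument.

A shuffle algebra in characteristic zero is a polynomial ring [18]. So $\mathcal R$, $\mathcal S$ and their complexifications are completions of graded domains, and are themselves integral domains. Let $\mathbb F$ be the fraction field of $\mathcal R$. We apply analytic functions to series and kernels by Taylor expansion at their constant terms. A tuple is *free* if no nonzero analytic germ vanishes on it.

We regard $F\in\mathcal R$ as the kernel $F\otimes1$, and write $\widehat F=1\otimes F$. These kernels generate a subring $\mathcal K\cong\mathcal R\otimes\mathcal R$. A kernel is *separable* if it has the form $F+\widehat G$. Equivalently, it vanishes on all pairs of nonempty words. For a kernel $\Phi$ and a family of kernels $(F_y)_{y\in\mathcal V}$, define

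$$
\Delta\Phi(\omega)=\sum_I\Phi(\omega_I,\omega_{I^c}),\qquad \mathcal I(F_y)(\cdot,\emptyset)=0,\qquad\mathcal I(F_y)(\cdot,\omega u)=\sum_yu_yF_y(\cdot,\omega).
$$

Both operations commute with multiplication by elements of $\mathcal R$.

**Formal states.** For each probe $\beta=(b,t)$, set $h^0[\beta]=e(b)$. For $a\in\mathcal H_\ell$, define recursively

$$
\begin{aligned}
w_{a,y}&=w_a\big(h^{\ell-1}[\beta],\widehat{h^{\ell-1}[y]},t\big), & v_{a,y}&=v_a(h^{\ell-1}[y])-\bar v_a(c),\\
Z_a&=1+\Delta\mathcal I(w_{a,y}), & o_a&=Z_a^{-1}\,\Delta\mathcal I(w_{a,y}\widehat{v_{a,y}}),\\
z^\ell[\beta]&=h^{\ell-1}[\beta]+\sum_a\big(\bar v_a(c)+o_a\big), & h^\ell[\beta]&=\varphi_\ell(z^\ell[\beta]).
\end{aligned}\tag{4}
$$

Put $f[\beta]=\nu(h^L[\beta])$. We suppress the dependence of $w_{a,y}$, $Z_a$ and $o_a$ on $\beta$. The series $o_a$ and $v_{a,c}$ take values in $W_a$ and have zero constant term. By induction, $h^\ell[\beta](\emptyset)=\bar h^\ell_b$, $o_a(u)=n_{a,\beta}(u)$ and $h^\ell[\beta](u)=J_\beta^\ell u$. We also need

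$$
S_{a,y}=s_a\big(h^{\ell-1}[\beta],\widehat{h^{\ell-1}[y]},t\big)\in\mathcal K,\qquad G_{a,y}=\frac{w_{a,y}}{Z_a}\big(\widehat{v_{a,y}}-o_a\big)\in e^{S_{a,y}}\mathcal K^d .
$$

The restriction of $S_{a,y}$ to $U\times U$ is $\Gamma_{a,\beta,y}$.

**Lemma 1 (strings determine series).** *If two transformers satisfy $f=Bf'+f_0$ on all strings, for a matrix $B$ and a vector $f_0$, then $f[\beta]=Bf'[\beta]+f_0$ for all probes.*

**Depth.** Let $\mathfrak g_0\subset T$ be the Lie algebra generated by $U$, and let $\mathfrak g_{j+1}=[\mathfrak g_j,\mathfrak g_j]$. Each $\xi\in\mathfrak g_0$ defines two operators,

$$
(\lambda_\xi F)(\omega)=F(\xi\omega),\qquad(\partial_\xi F)(\omega)=F(\omega\xi).
$$

They are derivations that obey the chain rule, since this is true for letters and is preserved by commutators. We have $\partial_{[\xi,\eta]}=[\partial_\xi,\partial_\eta]$. On kernels, $\partial_\xi$ acts on the second argument.

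Since $\mathfrak g_j$ is a Lie ideal, $\mathfrak g_jT=T\mathfrak g_j$. A series has *level $j$* if it vanishes on this space. Equivalently, all $\lambda_\zeta$ with $\zeta\in\mathfrak g_j$ kill it, or all such $\partial_\zeta$ do. A kernel has level $j$ if it vanishes whenever its second argument lies in $\mathfrak g_jT$. Analytic functions preserve level $j$.

The next lemma says that $\mathfrak g_j$ consists of combinations of edits that the first $j$ layers cannot detect. For example, $uu'-u'u$ compares two orders of the same substitutions, and the first layer only counts them.

**Lemma 2 (depth).** *In any transformer, $z^\ell[\beta]$ and $h^\ell[\beta]$ have level $\ell$. For $a\in\mathcal H_\ell$, the kernels $G_{a,y}$ have level $\ell-1$, and*

$$
\lambda_\zeta o_a=\mathcal I(G_{a,y})(\cdot,\zeta)\qquad(\zeta\in\mathfrak g_{\ell-1}).
$$

Call $S=\sum_{i=1}^rq_i\widehat{k_i}\in\mathcal K$ *$j$-regular* if its restriction to $U\times U$ has rank $r\ge3$ and some $k_i$ does not have level $j-1$.

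**Lemma 3 (separation).** *Let $j\ge1$. Consider finitely many triples $(y_i,S_i,F_i)$, where $y_i\in\mathcal V$, $S_i\in\mathcal K$, and $F_i\in e^{S_i}\mathcal K$ has level $j$. Put $F_y=\sum_{i:\,y_i=y}F_i$, and suppose that $\mathcal I(F_y)(\cdot,\zeta)=0$ for all $\zeta\in\mathfrak g_j$. Place $i$ and $i'$ in the same class when $S_i-S_{i'}$ is separable. If a class $C$ has at most two members, one of which has a $j$-regular $S_i$, then*

$$
\sum_{i\in C:\ y_i=y}F_i=0\qquad\text{for every }y.
$$

**Lemma 4 (freeness).** *In a diverse transformer, the following hold for every layer $\ell$ and probe $\beta$.*

1. *The vectors $(\lambda_\zeta o_a)_{a\in\mathcal H_\ell}$, $\zeta\in\mathfrak g_{\ell-1}$, span $\bigoplus_a\mathbb F\otimes W_a$. Consequently the vectors $\lambda_\zeta z^\ell[\beta]$ span $\mathbb F^d$, and so do the $\lambda_\zeta h^\ell[\beta]$.*
2. *If $\ell\ge2$, the tuples $\big(h^{\ell-1}[\beta],(o_a)_a\big)$ and $\big(h^{\ell-1}[\beta],\widehat{h^{\ell-1}[c]}\big)$ are free. Here $o_a$ is written in a basis of $W_a$.*
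3. *If $\ell\ge2$, the scores $S_{a,y}$ are $(\ell-1)$-regular and lie in different classes. For each $(a,y)$, the values of $v_{a,y}$ on nonempty words span $W_a$. In particular, $G_{a,y}\neq0$.*

**Proof of Theorem 1.** We identify the layers from the top down.

*Step 1: depth and width.* As in [1], we equate the log-odds of $y$ against $c$ in the two models. By (D1), this gives $f=Bf'+f_0$ on all strings, so $f[\beta]=Bf'[\beta]+f_0$ by Lemma 1.

By Lemma 4 and (D1), the vectors $\lambda_\zeta f[\beta]$, $\zeta\in\mathfrak g_{L-1}$, span $\mathbb F^d$. If $L'<L$, Lemma 2 would make them all zero. Thus $L'\ge L$. Also $B$ has rank $d$, so $d'\ge d$.

Nothing about $\theta'$ was used here. Under either hypothesis of the theorem, therefore, $L'=L$ and $d'=d$. If both models are diverse, we may exchange them so that $H'\le H$. From now on we use only this inequality and the diversity of $\theta$.

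*Step 2: the induction.* Our hypothesis at layer $\ell$ is

$$
\Theta_\ell(z^\ell[\beta])=\Theta'_\ell(z'^{\,\ell}[\beta])\quad\text{for all probes }\beta. \tag{5}
$$

At the top, $\Theta_L=\nu\circ\varphi_L$ and $\Theta'_L=B\nu'\circ\varphi'_L+f_0$, and (5) holds by Step 1. For $\ell<L$, we take $\Theta_\ell=\varphi_\ell$ and $\Theta'_\ell=\chi_\ell^{-1}\circ\varphi'_\ell$, with $\chi_\ell$ supplied by layer $\ell+1$.

Write $z=z^\ell[\beta]$ and $z'=z'^{\,\ell}[\beta]$. By (D1), $z=\rho(z')$ for the analytic germ $\rho=\Theta_\ell^{-1}\circ\Theta'_\ell$, where the local inverse depends on $\beta$. We will show that $\rho$ is affine and invertible.

We first record what follows once this is known for all probes. By analytic continuation, $\Theta_\ell\circ\rho=\Theta_\ell'$ on $\mathbb R^d$. As $\nu$ is injective, $\varphi_\ell\circ\rho$ does not depend on $\beta$. Since $\varphi_\ell-\mathrm{id}$ is bounded, the maps $\rho$ for two probes differ by a bounded affine map, that is, by a constant. This constant is a period of $\varphi_\ell$, so it is zero. Thus $\psi_\ell=\rho^{-1}$ is independent of $\beta$. If $\ell<L$, then $\varphi'_\ell\circ\psi_\ell=\chi_\ell\circ\varphi_\ell$, and boundedness shows that $\psi_\ell$ and $\chi_\ell$ have the same linear part. We then define

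$$
\chi_{\ell-1}(h)=\psi_\ell\Big(h+\sum_{a\in\mathcal H_\ell}\bar v_a(c)\Big)-\sum_{a\in\mathcal H'_\ell}\bar v'_a(c). \tag{6}
$$

Steps 3–5 treat $\ell\ge2$. Appendix C treats $\ell=1$.

*Step 3: matching the heads.* Fix $\beta$, and apply $\lambda_\zeta$ with $\zeta\in\mathfrak g_{\ell-1}$ to $z=\rho(z')$. By Lemma 2, the skip connections drop out:

$$
\sum_a\lambda_\zeta o_a=D\rho(z')\sum_{a'}\lambda_\zeta o'_{a'}. \tag{7}
$$

The left sides span $\mathbb F^d$, so $\det D\rho(z')\ne0$ in $\mathcal R$. By Lemma 2, we may apply Lemma 3, coordinate by coordinate, to the triples $(y,S_{a,y},G_{a,y})$ and $(y,S'_{a',y},-D\rho(z')G'_{a',y})$.

The $H|\mathcal V|$ triples of $\theta$ lie in different classes. None is alone in its class, because $G_{a,y}\ne0$. The model $\theta'$ supplies at most $H|\mathcal V|$ triples. So $H'=H$, and each class has exactly one triple from each model. Lemma 3 now shows that these two triples carry the same token and cancel.

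Taking the token $c$, we get a bijection $\pi$ of heads such that $G_{a,c}=D\rho(z')G'_{\pi a,c}$ and $S'_{\pi a,c}-S_{a,c}$ is separable. Hence there are units $\kappa,\tau\in\mathcal R$, depending on $a$ and with $\tau(\emptyset)=1$, such that

$$
\frac{w'_{\pi a,c}}{Z'_{\pi a}}=\kappa\widehat\tau\,\frac{w_{a,c}}{Z_a},\qquad \widehat v-o_a=\kappa\widehat\tau\,D\rho(z')\big(\widehat{v'}-o'_{\pi a}\big). \tag{8}
$$

Here $v=v_{a,c}$ and $v'=v'_{\pi a,c}$.

*Step 4: the change of coordinates is affine.* Choose nonempty words $\omega_i$ such that the vectors $v(\omega_i)$ form a basis of $W_a$, and write $o_a=\sum_io^i\,v(\omega_i)$. Define an $\mathcal R$-linear map $E:\mathcal S\to\mathcal R$ by

$$
E(\Phi)=\Phi(\cdot,\emptyset)+\sum_io^i\,\Phi(\cdot,\omega_i).
$$

It satisfies $E(\widehat v)=E(o_a)=o_a$. Applying it to the second identity in (8), and using $\det D\rho(z')\neq0$, gives

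$$
E(\widehat\tau)\,o'_{\pi a}=E(\widehat{\tau v'}).
$$

Both $E(\widehat\tau)$ and $E(\widehat{\tau v'})$ are affine functions of $o_a$, and the first has constant term $1$. Therefore $o'_{\pi a}=\Pi_a(o_a)$ for an analytic germ $\Pi_a$ on $W_a$ with $\Pi_a(0)=0$.

Substitute this into (7). By Lemma 4(1), $D\rho(z')\,D\Pi_a(o_a)$ is the identity on $W_a$. Taking constant terms and using $\sum_aW_a=\mathbb R^d$, we see that $\rho$ has an inverse germ $\psi$. It satisfies

$$
D\psi\Big(h^{\ell-1}[\beta]+\sum_{a'\in\mathcal H_\ell}\big(\bar v_{a'}(c)+o_{a'}\big)\Big)=D\Pi_a(o_a)\quad\text{on }W_a .
$$

By Lemma 4(2), this remains true when $h^{\ell-1}[\beta]$ and the head outputs are replaced by independent variables. The right side does not involve the first of these variables. Hence $D\psi$ is constant on each $W_a$, and therefore constant. So $\psi$ is affine. If $A$ is its linear part, then $D\Pi_a=A$ on $W_a$, and $o'_{\pi a}=Ao_a$. By Step 2, $\psi=\psi_\ell$ is the same for all probes.

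*Step 5: values and scores.* The second identity in (8) now reads

$$
A(\widehat v-o_a)=\kappa\widehat\tau\,(\widehat{v'}-Ao_a).
$$

Setting the second argument to $\emptyset$ gives $\kappa=1$, because $o_a\ne0$. Setting the first argument to $\emptyset$ gives $Av=\tau v'$. What remains is $(\widehat\tau-1)Ao_a=0$. So $\tau=1$ and $v'=Av$.

The values of $v'_{\pi a,c}$ therefore span $AW_a$. The series $v'_{a',c}$ do not depend on $\beta$, and the $W_a$ are distinct, so $\pi$ does not depend on $\beta$. We renumber the heads to make $\pi$ the identity.

Let $\chi=\chi_{\ell-1}$ be given by (6). Subtracting the head outputs from $z'=\psi_\ell(z)$ yields $h'^{\,\ell-1}[\beta]=\chi(h^{\ell-1}[\beta])$ for all probes. This is hypothesis (5) for layer $\ell-1$. Since $h^{\ell-1}[c]$ is free, $v'=Av$ implies that $v'_a\circ\chi-Av_a$ is constant on $\mathbb R^d$.

For the scores, put $\Lambda(h,\tilde h)=w'_a(\chi h,\chi\tilde h,t)/w_a(h,\tilde h,t)$. The first identity in (8) says

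$$
\Lambda\big(h^{\ell-1}[\beta],\widehat{h^{\ell-1}[c]}\big)=Z'_a/Z_a\in\mathcal R .
$$

Setting the second argument to $\emptyset$ shows that $\Lambda(h^{\ell-1}[\beta],\bar h_c^{\ell-1})$ has the same value. By freeness, $\Lambda$ does not depend on $\tilde h$. Thus $w'_{a,y}=(Z_a'/Z_a)\,w_{a,y}$ for all $y$, and (4) gives $Z_a'-1=(Z_a'/Z_a)(Z_a-1)$. It follows that $Z'_a=Z_a$, and then $\Lambda=1$ by freeness. We have proved

$$
w'_a(\chi h,\chi\tilde h,t)=w_a(h,\tilde h,t)\qquad(0\le t\le2d). \tag{9}
$$

*Step 6: all lags and all strings.* Appendix C establishes the same conclusions on the embeddings for $\ell=1$, together with $e'=\chi_0\circ e$.

Fix $h$ and $\tilde h$, and consider the difference of the logarithms of the two sides of (9) as a sequence in $t$. By the Cayley–Hamilton theorem, it satisfies a linear recurrence of order at most $r_a+r'_a+1\le2d+1$. Its first $2d+1$ terms vanish, so all its terms do. This proves (3).

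Now take any string and suppose that $h_i'^{\,\ell-1}=\chi_{\ell-1}(h_i^{\ell-1})$ for all $i$, as is the case for $\ell=1$. By (3), the attention weights of layer $\ell$ agree. By (1), (3) and (6), $z_i'^{\,\ell}=\psi_\ell(z_i^\ell)$. If $\ell<L$, it follows that $h_i'^{\,\ell}=\chi_\ell(h_i^\ell)$. Induction gives $\theta'\sim\theta$. ∎

### 3.3 Discussion of Diversity Condition

The spanning requirement in (D2) is the source of linearity. Suppose that all values of a layer $\ell\ge2$ lie in the kernel of a linear form $\mu\ne0$. Choose $m$ with $\mu(m)=1$, and put $\eta(h)=h+\tfrac12\sin(\mu(h))\,m$. This analytic diffeomorphism commutes with the addition of head outputs. Replace $\varphi_{\ell-1}$ by $\eta\circ\varphi_{\ell-1}$, and precompose the maps of layer $\ell$ with $\eta^{-1}$. The predictions do not change, but $z^\ell$ becomes $\eta(z^\ell)$. A direction that attention does not write to can thus be reparameterized nonlinearly.

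Condition (D3) says that heads can be told apart and that their queries and keys respond to the context. It also implies that the queries, and the differences of keys, span $\mathbb R^{r_a}$. Subtracting two instances of (3) then shows, for $\ell\ge2$, that $q_a$ is a linear function of $q'_a\circ\chi$ and $k_a$ is an affine function of $k_a'\circ\chi$. So each head has the kind of identifiability that [1] proves for the output softmax, although its probabilities are never observed.

Unbounded context length cannot be dropped in function space. Suppose that $z^L$ separates the finitely many strings of length at most $n$. By adding Gaussian bumps to $\varphi_L$, we can give $h^L$ any values we like on those strings, regardless of the earlier layers. Section 5 shows that a finite length suffices within a compact parametric family.

## 4 Varieties of Layerwise Identifiable Models

**Pre-normalized decoders.** Fix $\epsilon>0$ and let $\nu(h)=h/\sqrt{\epsilon+|h|^2/d}$ be RMS normalization. It is a diffeomorphism onto the open ball of radius $\sqrt d$. A *standard decoder* has this final map, has $d=Hr$, and has

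$$
q_a=Q_a\nu,\qquad k_a=K_a\nu,\qquad v_a=O_aV_a\nu,\qquad\varphi_\ell=\mathrm{id}+M_\ell\circ\nu .
$$

Here $Q_a,K_a,V_a,O_a^\top$ are $r\times d$ matrices, the rotations $R_a$ are fixed, and normalization gains are absorbed into the adjacent weights. The branch $M_\ell$ is any network that is jointly analytic in its input and weights and that vanishes for some choice of weights. Examples are GELU, SiLU, tanh and SwiGLU networks of any width and depth.

**Proposition 1.** *If $L\ge2$, $r\ge3$ and $|\mathcal V|\ge d+H+1$, then a standard decoder is diverse for Lebesgue-almost all weights.*

The proof is in Appendix D. For $d=4096$ and $H=32$, a vocabulary of $4129$ tokens is enough.

**Decoders with different feed-forward blocks.** Theorem 1 applies, for example, when one model uses SwiGLU blocks and the other uses much larger tanh networks. If both end in RMS normalization, their hidden states also have the same Euclidean geometry.

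**Corollary 1.** *In Theorem 1, suppose that $p_{\theta'}=p_\theta$ and that $\nu=\nu'$ is RMS normalization. Then $A$ is orthogonal, and $h_i'^{\,L}=Ah_i^L$.*

*Proof.* Step 2 gives $\nu\circ\varphi_L=B\nu\circ\varphi'_L\circ\psi_L+f_0$ on $\mathbb R^d$. Bounded continuous perturbations of the identity are surjective, by Brouwer's theorem. So $x\mapsto Bx+f_0$ maps the ball onto itself, which forces $f_0=0$ and $B$ orthogonal. Then $\varphi_L=B\varphi'_L\circ\psi_L$, and comparing linear growth gives $BA=I$. The same identity now gives $h_i'^{\,L}=Ah_i^L$. ∎

## 5 Finite Contexts and Partial Estimation

In practice, a model is fitted approximately, on bounded contexts and within a parametric family. Fix a diverse $\theta$. Let $\theta'(\vartheta)$, $\vartheta\in\mathbb R^D$, be transformers with the same $d$, $L$ and $H$, whose components are jointly analytic in $\vartheta$ and their inputs. Put

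$$
\mathcal E_n(\vartheta)=\sum_{|x|\le n}p_{\mathcal D}(x)\,\mathrm{KL}\big(p_\theta(\cdot\mid x)\,\|\,p_{\theta'(\vartheta)}(\cdot\mid x)\big).
$$

**Corollary 2.** *For every compact $\Omega\subset\mathbb R^D$ there is a length $n_0$ with the following property. For each $n\ge n_0$ there are $C,\gamma>0$ such that, for every $\vartheta\in\Omega$, suitable affine maps and head numberings satisfy the equations of Definition 1 with error at most $C\,\mathcal E_n(\vartheta)^\gamma$ on all strings of length at most $n$.*

*Proof.* Take a closed cube whose interior contains $\Omega$. The functions analytic near this cube form a Noetherian ring [21]. So finitely many of the functions $p_{\theta'(\vartheta)}(y\mid x)-p_\theta(y\mid x)$ generate an ideal containing all of them. Let $n_0$ bound the lengths of the strings involved. For $n\ge n_0$, every point of the zero set $\mathcal Z$ of $\mathcal E_n$ in the open cube has $p_{\theta'}=p_\theta$, and hence $\theta'\sim\theta$.

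If $\mathcal Z$ is empty, then $\mathcal E_n$ has a positive lower bound on $\Omega$, and identity maps will do. Otherwise, the Łojasiewicz inequality [22] gives $\operatorname{dist}(\vartheta,\mathcal Z)\le C'\mathcal E_n(\vartheta)^\gamma$ on $\Omega$. Use the maps and numbering of a point of $\mathcal Z$ within twice this distance. The finitely many states and attention weights in question are Lipschitz in $\vartheta$ on the cube, which gives the bound. ∎

This argument gives no numerical values for $n_0$, $C$ or $\gamma$.

## 6 Related Work

Our starting point is Roeder et al. [1], who build on nonlinear ICA [2]; a related theorem for energy-based models is in [3]. Marconato et al. [4] treat unequal dimensions, and Nielsen et al. [5, 6] study when nearby predictions imply similar representations. These results concern the representations that enter the output softmax.

Closest in aim is Nelson et al. [7], who also study intermediate layers in function space. They obtain identifiability up to a rigid motion and an error term controlled by the bi-Lipschitz distortion of the remaining network. Their bound is zero only when that network is a local isometry. Their result applies to more architectures than ours. For transformers, Theorem 1 has no error term and no restriction on distortion. Yamins and Nayebi [14] derive a matching of heads from an assumed alignment of the inputs and outputs of a block. We derive the alignment itself from predictions.

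A second line of work identifies the weights of a fixed architecture, as Fefferman [8] did for tanh networks. Henry et al. [9] treat deep unnormalized attention. Tran et al. [10, 11] treat one multi-head softmax layer, including rotary positions, and [11] separates heads by means of exponential polynomials. Konda [12] determines the symmetries of LLaMA-style decoders at generic weights, and [13] studies parameter extraction from multilayer transformers with token inputs. The orthogonal symmetry in Corollary 1 is known from this literature. The difference here is that the token-wise maps of both models are unknown functions. The two models need not share an activation function or a parameter space, and the proof cannot use the special form of either.

Our tools have classical sources. The series in (4) are of the type introduced by Chen [16] and Fliess [17]. Heo et al. [15] relate the depth of sequence models to the derived length of Lie algebras in order to study expressivity, and Lemma 2 is in the same spirit. The first part of the proof of Lemma 3 adapts the differential-algebraic method for independence of exponentials [19]. Step 4 is motivated by the classical fact that a quasi-arithmetic mean determines its generator up to an affine map [20].

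## 7 Conclusion

Linear identifiability in function space extends from the output of a transformer to all of its attention layers. For a diverse model, predictions on strings determine the attention patterns and the residual stream, up to one linear map and constant offsets. Which features can be read from a layer by an affine probe is therefore a property of the language model itself, among implementations no larger than the given one.

The theorem assumes analytic maps, so it excludes ReLU, and it does not cover absolute position embeddings. It also does not assert that training produces equal predictions. Effective bounds in Corollary 2 remain open.

## A Proof that Strings Determine the Formal Series

We prove Lemma 1 by expressing $f[\beta](u_1\cdots u_m)$ as an iterated limit of linear combinations of outputs.

**A long prefix.** Fix $\beta=(b,t)$ and positions $j_1<\dots<j_m<n$. For tokens $y=(y_1,\dots,y_m)$, consider the string $c^Nx_1\cdots x_n$ with $x_{j_i}=y_i$, $x_n=b$, and all other $x_j=c$. The first $N$ positions have states $\bar h_c^\ell$. At position $i$ of the suffix, a head $a\in\mathcal H_\ell$ therefore outputs

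$$
\bar v_a(c)+\frac{\sum_{j\le i}\varepsilon_j\,e^{s_a(h_i,h_j,i-j)}\big(v_a(h_j)-\bar v_a(c)\big)}{\frac1N\sum_{t'=i}^{i+N-1}e^{s_a(h_i,\bar h_c^{\ell-1},t')}+\sum_{j\le i}\varepsilon_j\,e^{s_a(h_i,h_j,i-j)}},
$$

where $h_j=h_j^{\ell-1}$ and every $\varepsilon_j$ equals $1/N$.

Now let $\varepsilon$ range over $[0,1]^n$, and call the resulting output $f_N(y;\varepsilon)$. The average in the denominator tends to $\bar Z_a$, locally uniformly with all derivatives. So $f_N$ converges in $C^m([0,1]^n)$ to the function $f_\infty$ obtained by using $\bar Z_a$. Put

$$
D_N(\varepsilon)=\sum_{y}\prod_{i=1}^m(u_i)_{y_i}\;f_N(y;\varepsilon).
$$

If $\varepsilon_{j_i}=0$, the output does not depend on $y_i$, and $D_N=0$ because $u_i\in U$. Applying the fundamental theorem of calculus in these $m$ variables gives

$$
N^mD_N(1/N,\dots,1/N)\longrightarrow\frac{\partial^mD_\infty}{\partial\varepsilon_{j_1}\cdots\partial\varepsilon_{j_m}}(0). \tag{10}
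$$

To compute the right side, we may set all other $\varepsilon_j$ to zero and work modulo the squares $\varepsilon_{j_i}^2$. Later positions see position $j_i$ only with a factor $\varepsilon_{j_i}$. The attention of position $j_i$ to itself carries a second such factor, so it can be omitted.

**Removing the rotations.** The right side of (10) depends on the positions only through the matrices $R_a^{i-j}$, and it is continuous in them. By compactness, there are integers $M\to\infty$ along which $R_a^M\to I$ for all heads of both models. Take $j_i=iM$ and $n=(m+1)M+t$, and pass to the limit.

After renumbering, we obtain a recursion on the string $y_1\cdots y_mb$ with head outputs

$$
\bar v_a(c)+\frac{\sum_{j<i}\varepsilon_j\,w_a(h_i,h_j,t_i)\big(v_a(h_j)-\bar v_a(c)\big)}{1+\sum_{j<i}\varepsilon_j\,w_a(h_i,h_j,t_i)}. \tag{11}
$$

Here $t_i=0$ for $i\le m$ and $t_{m+1}=t$. The limit of (10) is the coefficient of $\varepsilon_1\cdots\varepsilon_m$ in the final output, summed over $y$ with weights $\prod_i(u_i)_{y_i}$.

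**Comparison with (4).** Definition (4) also makes sense with $\mathbb R^{\mathcal V}$ in place of $U$, and restriction to $U$ commutes with every operation in it. We may therefore evaluate the series on words of tokens. Define

$$
\mathrm{ev}_i(F)=\sum_{I\subseteq\{1,\dots,i-1\}}F(y_I)\prod_{j\in I}\varepsilon_j\ \in\ \mathbb R[\varepsilon]/(\varepsilon_1^2,\dots,\varepsilon_m^2).
$$

By the definition of the shuffle product, $\mathrm{ev}_i$ is a ring homomorphism that commutes with analytic functions. The same holds for $\mathrm{ev}_i\otimes\mathrm{ev}_j$ on kernels. Grouping terms by the last letter of the second argument gives

$$
\mathrm{ev}_i\big(\Delta\mathcal I(F_y)\big)=\sum_{j<i}\varepsilon_j\,(\mathrm{ev}_i\otimes\mathrm{ev}_j)(F_{y_j}).
$$

Thus $\mathrm{ev}_i$ turns (4) into (11). By induction on $\ell$, the states of the recursion (11) are $\mathrm{ev}_i(h^\ell[y_i])$ for $i\le m$, and $\mathrm{ev}_{m+1}(h^\ell[\beta])$ at the last position. The iterated limit is therefore $f[\beta](u_1\cdots u_m)$.

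The same strings and weights serve for both models. The weights sum to zero for $m\ge1$ and to one for $m=0$. So the affine relation passes to the series. ∎

## B Proofs of the Algebraic Lemmas

### B.1 Proof of Lemma 2

We use induction on $\ell$. Constants have level $0$. Suppose that all $h^{\ell-1}[\beta]$ have level $\ell-1$.

Let $F_y$ be $w_{a,y}$ or a coordinate of $w_{a,y}\widehat{v_{a,y}}$, and let $\Phi=\mathcal I(F_y)$. Each $F_y$ vanishes when either of its arguments lies in $\mathfrak g_{\ell-1}T$. For $\zeta\in\mathfrak g_0$,

$$
\lambda_\zeta\Delta\Phi=\Delta\big(\Phi(\zeta\,\cdot,\cdot)+\Phi(\cdot,\zeta\,\cdot)\big),
$$

since this holds for letters and is preserved by commutators.

Let $\zeta\in\mathfrak g_{\ell-1}$. The first term vanishes. For the second, $\Phi(\cdot,\zeta\omega u)=\sum_yu_yF_y(\cdot,\zeta\omega)=0$, so only the empty word contributes. Hence $\lambda_\zeta\Delta\Phi=\Phi(\cdot,\zeta)$. The quotient rule gives the stated formula for $\lambda_\zeta o_a$. The kernel $G_{a,y}$ is built from elements of $\mathcal R$ and from $\widehat{h^{\ell-1}[y]}$, so it has level $\ell-1$.

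If $\xi,\eta\in\mathfrak g_{\ell-1}$, then $\eta$ is a combination of nonempty words, and the computation above gives $\Phi(\cdot,\xi\eta)=0$. Thus $\Phi(\cdot,\zeta)=0$ for $\zeta\in\mathfrak g_\ell$. So $\Delta\Phi$ has level $\ell$, and therefore so do $z^\ell[\beta]$ and $h^\ell[\beta]$. ∎

### B.2 Proof of Lemma 3

**Different classes are independent.** We claim that the sum $\sum_ie^{S_i}\mathcal K$ is direct if no difference $S_i-S_{i'}$, $i\ne i'$, is separable.

Otherwise, take a relation $\sum_ie^{S_i}P_i=0$ with nonzero $P_i\in\mathcal K$ and as few terms as possible. It has at least two terms. Since $S_1-S_2$ is not separable, there is $u\in U$ such that $\Sigma=\partial_u(S_1-S_2)\notin\mathcal R$. Apply $\partial_u$ to the relation and eliminate the first term. By minimality, the resulting relation is trivial. Its second coefficient gives

$$
P_1P_2\,\Sigma=P_1\,\partial_uP_2-P_2\,\partial_uP_1. \tag{12}
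$$

Write $\Sigma=\sum_i\alpha_i\widehat{\gamma_i}$ with linearly independent $\gamma_i$. Some $\alpha_i$, say $\alpha_1$, is nonconstant, and hence transcendental over $\mathbb C$.

The first tensor factors of $P_1$, $P_2$ and $\Sigma$ generate a finitely generated field over $\mathbb C$. The field of Puiseux series in $X$ is algebraically closed and has infinite transcendence degree over $\mathbb C(X)$. So our field embeds in some $\mathbb C((X^{1/n}))$ with $\alpha_1\mapsto X^{-1}$.

We may then read (12) in the domain $\mathcal R_{\mathbb C}((X^{1/n}))$, where $P_1$ and $P_2$ remain nonzero and $\partial_u$ acts on coefficients. The order of $\Sigma$ in $X$ is negative, because the $\gamma_i$ are independent. The left side of (12) thus has order less than $\operatorname{ord}P_1+\operatorname{ord}P_2$. The right side has at least this order, a contradiction.

**Two injective operators.** Let $S=\sum_iq_i\widehat{k_i}$ be $j$-regular. Let $\xi,\eta,\kappa\in\mathfrak g_0$ satisfy $\partial_\xi k\ne0$ and $\partial_\eta k\ne0$. We claim that $\partial_\xi$ and $\partial_\xi\partial_\eta-\partial_\kappa$ are injective on $e^S\mathcal K$.

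The restrictions of the $q_i$ to $U$ are linearly independent, so the $q_i$ are algebraically independent. Conjugation by $e^S$ turns $\partial_\xi$ into $\partial_\xi+q\cdot\widehat{\partial_\xi k}$, which is $\mathbb R(q)$-linear on $\mathbb F\otimes\mathcal R$. Choose a basis of $\mathbb F$ over $\mathbb R(q)$ and clear denominators. It then suffices to prove injectivity on polynomials in $q$ with coefficients in the second copy of $\mathcal R$.

On the top-degree part of such a polynomial, the two operators act as multiplication by $q\cdot\widehat{\partial_\xi k}$ and by $(q\cdot\widehat{\partial_\xi k})(q\cdot\widehat{\partial_\eta k})$, respectively. These are nonzero elements of a domain, which proves the claim.

**Conclusion.** Put $\Phi=\mathcal I(F_y)$. For $\zeta\in\mathfrak g_j$, we have $\Phi(\cdot,\zeta)=0$ by hypothesis, and $\Phi(\cdot,\zeta\omega u)=0$ because the $F_y$ have level $j$. So $\Phi$ has level $j$, that is, $\partial_\zeta\Phi=0$.

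Split $\Phi=\sum_C\Phi^C$ according to the classes, and let $S_C$ represent $C$. For every $\xi\in\mathfrak g_0$, the kernel $\partial_\xi\Phi^C$ lies in $e^{S_C}\mathcal K$. By independence of the classes, $\partial_\zeta\Phi^C=0$ for every $C$ and all $\zeta\in\mathfrak g_j$.

Now take the class in the statement, with its regular score $S=\sum_iq_i\widehat{k_i}$. Put $\gamma(\xi)=\partial_\xi\Phi^C$. Then $\gamma$ vanishes on $\mathfrak g_j$, and

$$
\gamma([\xi,\eta])=\partial_\xi\gamma(\eta)-\partial_\eta\gamma(\xi).
$$

The class carries at most two tokens, while the restriction of $k$ to $U$ has rank at least three. So some $u\in U$ vanishes at those tokens and has $\partial_uk\neq0$. For this $u$ we have $\gamma(u)=0$. By regularity, there is also $\xi\in\mathfrak g_{j-1}$ with $\partial_\xi k\ne0$.

Put $\kappa=[u,\xi]\in\mathfrak g_{j-1}$. Then $\gamma(\kappa)=\partial_u\gamma(\xi)$, and

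$$
0=\gamma([\xi,\kappa])=(\partial_\xi\partial_u-\partial_\kappa)\,\gamma(\xi).
$$

By injectivity, $\gamma(\xi)=0$. For any $\eta\in\mathfrak g_{j-1}$, we now have $0=\gamma([\xi,\eta])=\partial_\xi\gamma(\eta)$, so $\gamma$ vanishes on $\mathfrak g_{j-1}$. For any $u'\in U$, it follows that $0=\gamma([\xi,u'])=\partial_\xi\gamma(u')$, so $\gamma(u')=0$.

Take $u'=\delta_y-\delta_{y_0}$, where $y_0$ is a token not carried by $C$. Then $\gamma(u')$ is the sum in the statement. ∎

### B.3 Proof of Lemma 4

We use the following criterion. Suppose that derivations obeying the chain rule, applied to an $n$-tuple $X$, give vectors spanning $n$-space over the fraction field. Then $X$ is free. Indeed, $F(X)=0$ implies that all first partial derivatives of $F$ vanish on $X$. Iterating and taking constant terms shows that the Taylor series of $F$ is zero.

The second sentence of (1) follows from the first, by (D1), (D2) and the identity $\lambda_\zeta z^\ell[\beta]=\sum_a\lambda_\zeta o_a$. For $\ell=1$, the constant term of $\lambda_uo_a$ is $n_{a,\beta}(u)$, so (1) follows from (D4).

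Let $\ell\ge2$ and assume (1) for layer $\ell-1$. For every probe, the vectors $\lambda_\zeta h^{\ell-1}[\beta]$, $\zeta\in\mathfrak g_{\ell-2}$, span $\mathbb F^d$. In particular, $h^{\ell-1}[\beta]$ is free.

*Part (3).* If $k_a(h^{\ell-1}[y])$ had level $\ell-2$, the chain rule would give $Dk_a(h^{\ell-1}[y])=0$, contrary to (D3). Together with the rank condition in (D3), this shows that $S_{a,y}$ is $(\ell-1)$-regular. The classes differ because separable kernels vanish on $U\times U$.

If a linear form $\mu$ kills the values of $v_{a,y}$ on nonempty words, then $\mu\circ v_a$ is constant on the free tuple $h^{\ell-1}[y]$. It is therefore constant on $\mathbb R^d$, and $\mu$ kills $W_a$.

*Part (1).* Suppose that $\mu_a\in\mathcal R^d$ satisfy $\sum_a\mu_a\cdot\lambda_\zeta o_a=0$ for all $\zeta\in\mathfrak g_{\ell-1}$. By Lemma 2, Lemma 3 applies to the triples $(y,S_{a,y},\mu_a\cdot G_{a,y})$. Every class is a singleton, so $\mu_a\cdot(\widehat{v_{a,y}}-o_a)=0$. Evaluating the second argument on nonempty words shows that $\mu_a$ annihilates $W_a$. This proves the spanning statement.

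*Part (2).* For the first tuple, the derivations $\lambda_\zeta$ with $\zeta\in\mathfrak g_{\ell-1}$ kill $h^{\ell-1}[\beta]$ and span the coordinates of the $o_a$. Those with $\zeta\in\mathfrak g_{\ell-2}$ span the coordinates of $h^{\ell-1}[\beta]$. Together they span the whole space. For the second tuple, apply the derivations from $\mathfrak g_{\ell-2}$ to the two arguments separately. The criterion gives freeness in both cases. ∎

## C Section 3.2 Continued: Case of the First Layer

The first layer has finitely many queries and keys, so Lemma 3 does not apply. We use rational functions instead. Fix $\beta=(b,t)$ and omit it from the notation.

Let $X$ be the $U$-valued series with $X(u)=u$ on letters and $X=0$ on words of every other length. It is free, and (4) gives

$$
z=\bar z_b^1+\sum_a\frac{n_a(X)}{1+\sigma_a(X)},\qquad z'=\bar z_b'^{\,1}+\sum_{a'}\frac{n'_{a'}(X)}{1+\sigma'_{a'}(X)} .
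$$

So $z=\rho(z')$ is an identity between functions of $X\in U$ near $0$. By (D2) and (D4), $z$ is a submersion at $0$. Hence $\rho$ has an inverse germ $\psi$.

**The germ $\psi$ is affine.** By (D2) and (D4), there is a linear map $\iota:\mathbb R^d\to U$ with $\sigma_a\circ\iota=0$ for all $a$ and $\sum_an_a\circ\iota=\mathrm{id}$. Substitute $X=\iota x$ and collect equal denominators:

$$
\psi(\bar z^1_b+x)=\bar z_b'^{\,1}+M_0x+\sum_{i=1}^m\frac{M_ix}{1+\mu_i(x)}=:\Psi(x).
$$

Here the $\mu_i$ are distinct nonzero linear forms, and $M_1,\dots,M_m$ are nonzero matrices.

Since $L\ge2$, the definition of $\rho$ gives $\varphi_1'(\Psi(x))=\chi_1(\varphi_1(\bar z^1_b+x))$ near $0$. This identity continues analytically to the convex set $\mathcal P=\{x:1+\mu_i(x)>0\text{ for all }i\}$. As $\varphi'_1-\mathrm{id}$ is bounded, $\Psi$ is bounded on bounded subsets of $\mathcal P$.

If $m\ge1$, then $\mathcal P$ has a facet. Its relative interior lies in one hyperplane $\{\mu_i=-1\}$ and avoids the others. Boundedness forces $M_ix=0$ there. This set spans $\mathbb R^d$, because the hyperplane misses the origin. So $M_i=0$, a contradiction. Hence $m=0$ and $\psi$ is affine.

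By Step 2, $\psi=\psi_1$ is independent of $\beta$ and has linear part $A$. Comparing constant terms and using (6) gives $e'=\chi_0\circ e$.

**The heads match.** We now have

$$
\sum_a\frac{An_a}{1+\sigma_a}=\sum_{a'}\frac{n'_{a'}}{1+\sigma'_{a'}}.
$$

Such a decomposition is unique once equal denominators are collected. Indeed, a linear numerator that vanishes on a hyperplane $\{\sigma=-1\}$ is zero. By (D2) and (D4), the $\sigma_a$ are distinct and the $n_a$ are nonzero. Since $H'\le H$, there is a bijection $\pi$ with $\sigma'_{\pi a}=\sigma_a$ and $n'_{\pi a}=An_a$. Evaluating at $\delta_y-\delta_c$ gives

$$
\bar w'_{\pi a}(\beta,y)=\bar w_a(\beta,y)+\gamma_a(\beta),
$$

$$
\bar w'_{\pi a}(\beta,y)\big(\bar v'_{\pi a}(y)-\bar v'_{\pi a}(c)\big)=\bar w_a(\beta,y)\,A\big(\bar v_a(y)-\bar v_a(c)\big),
$$

where $\gamma_a(\beta)$ does not depend on $y$.

All weights are positive, so the second identity gives $W'_{\pi a}=AW_a$. Thus $\pi$ is independent of $\beta$. If $\bar v_a(y)\ne\bar v_a(c)$, the same identity shows that the ratio $\kappa_y=\bar w'_{\pi a}(\beta,y)/\bar w_a(\beta,y)$ is independent of $\beta$. For the two tokens in (D4), we get

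$$
(\kappa_y-1)\,\bar w_a(\cdot,y)=\gamma_a=(\kappa_{y'}-1)\,\bar w_a(\cdot,y').
$$

The two weight functions are not proportional, so $\gamma_a=0$. After renumbering the heads, this gives (9) on the embeddings and shows that $v_a'\circ\chi_0-Av_a$ is constant on them. ∎

## D Verification of the Diversity Condition for Standard Decoders

We prove Proposition 1. Fix any filler token $c$ and write $x_y=\nu(e(y))$. These are arbitrary points of the open ball. Each of the finitely many requirements below is the nonvanishing of an analytic function of the weights. The zero set of a nonzero analytic function has measure zero, so it suffices to give one example for each requirement separately.

**(D1).** The map $\nu$ is injective, and

$$
\det D\nu(h)=\epsilon\,(\epsilon+|h|^2/d)^{-d/2-1}>0. \tag{13}
$$

The vectors $g(y)-g(c)$ can be chosen to span. If $M_\ell=0$, then $D\varphi_\ell=I$.

**(D2).** Require that the $x_y$ affinely span $\mathbb R^d$, that each $V_a$ has rank $r$, and that the matrices $O_a$ of each layer together form an invertible matrix. Then the spaces $W_a=\operatorname{range}O_a$ are nonzero and complementary.

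**(D4).** Fix $\beta=(b,t)$. As a function of $y$, the weight $\bar w_a(\beta,y)$ is proportional to $e^{m_a\cdot x_y}$, where $m_a=K_a^\top(R_a^t)^\top Q_ax_b$. Surjectivity follows if the $1+H+d$ functions

$$
1,\qquad e^{m_a\cdot x},\qquad e^{m_a\cdot x}(V_ax)_i\qquad(a\in\mathcal H_1,\ 1\le i\le r)
$$

are linearly independent on the points $x_y$.

Choose distinct nonzero vectors $m_a$. The functions are then independent on the ball. Since $|\mathcal V|\ge1+H+d$, they are independent on some choice of points $x_y$, and by openness we may take $x_b\ne0$. We then choose $Q_a$ and $K_a$ to realize the vectors $m_a$.

For the second part of (D4), fix distinct tokens $y,y'\ne c$ and distinct tokens $b,b'$. It suffices that $V_a(x_y-x_c)$, $V_a(x_{y'}-x_c)$ and $(x_b-x_{b'})^\top Q_a^\top K_a(x_y-x_{y'})$ are nonzero. Each can be arranged.

**(D3).** Fix $\ell\ge2$. Set all feed-forward branches to zero, and set the values of layers $2,\dots,\ell-1$ to zero. In the first layer, take $Q_a=0$ and $\sum_aO_aV_a=I$. Let $e(c)=0$, and let the embeddings have distinct norms and span $\mathbb R^d$.

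Then $\bar h_y^{\ell-1}=e(y)$, and every $J_\beta^{\ell-1}$ equals the surjection $Ju=\sum_yu_yx_y$. Hence

$$
\Gamma_{a,\beta,y}=J^\top D\nu(e(b))^\top Q_a^\top R_a^t\,K_a\,D\nu(e(y))\,J .
$$

This form has rank $r$ when $Q_a$ and $K_a$ do. To distinguish the forms of two different heads, set the query matrix of one head to zero. To distinguish two tokens $y\neq y'$ within a head, note that $D\nu(e(y))\ne D\nu(e(y'))$ by (13). Take $Q_a$ of rank $r$, and choose $K_a$ so that it does not annihilate their difference. ∎
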